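\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\D}{{\mathcal D}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\ff}{\varphi}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The price of memory in greedy approximation and convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the accuracy of a greedy algorithm depends on its memory. Over arbitrary dictionaries the Chebyshev algorithm, which keeps every selected element, has the same rate as free relaxation, which keeps one vector. For compact dictionaries the Chebyshev algorithm is known to have much better rates. We determine how much of this gain survives under a memory restriction. If the Kolmogorov widths of a dictionary in a Hilbert space decay like $n^{-\beta}$, then the best error in smooth convex minimization after $m$ weak greedy steps with $k\le m$ stored vectors is $k^{-2\beta}m^{-1}$, up to a factor $m^{o(1)}$. This holds for every weakness parameter $t<1$. Thus no short recurrence improves the exponent of free relaxation. For small fixed $t$ we prove a corresponding lower bound for arbitrary randomized algorithms, with memory counted in bits. It implies that finding a point of a convex set in $\R^N$ by separation queries, at accuracy $\epsilon\ge N^{-O(1)}$ and with $N^{2-\delta}$ bits, takes $\epsilon^{-2+o(1)}$ queries.
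\end{abstract}

\section{Introduction}

We are interested in sparse approximate minimizers of a convex function $E$ on a real Banach space $X$. Sparsity refers to a symmetric dictionary $\D$, that is, a subset of the unit ball with $\D=-\D$ and with dense linear span. We write $A_1(\D)$ for its closed convex hull and put $\|F\|_\D:=\sup_{g\in\D}\langle F,g\rangle$ for $F\in X^*$. As in \cite{T}, the function $E$ is Fr\'echet differentiable, the set $D:=\{x:E(x)\le E(0)\}$ is bounded, and for some $1<q\le2$
\begin{equation}\label{smooth}
\rho(E,u):=\frac12\sup_{x\in D,\ \|y\|=1}|E(x+uy)+E(x-uy)-2E(x)|\le\gamma u^q .
\end{equation}

Fix a weakness parameter $t\in(0,1]$. A {\it weak greedy step} with a functional $F$ returns an element $\ff\in\D$ about which we know only that
\begin{equation}\label{weak}
\langle F,\ff\rangle\ge t\|F\|_\D .
\end{equation}
We call $F$ the query and $\ff$ the answer. A sequence of admissible answers is a realization of the algorithm, and error bounds must hold for all realizations. Temlyakov \cite{T} studied the following two algorithms. Both start from $G_0=0$ and obtain $\ff_m$ from the query $-E'(G_{m-1})$.

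{\bf Weak Chebyshev Greedy Algorithm (WCGA(co)).} The point $G_m$ minimizes $E$ on $\spn(\ff_1,\dots,\ff_m)$.

{\bf Weak Greedy Algorithm with Free Relaxation (WGAFR(co)).} The point $G_m$ minimizes $E$ on $\spn(G_{m-1},\ff_m)$.

He proved that both have error $O(m^{1-q})$ when a minimizer lies in $A_1(\D)$. Their costs are very different. The first keeps $m$ vectors and solves an $m$-dimensional problem at step $m$. The second keeps one vector, as do all the other non-Chebyshev updates in the classification of \cite[Section 1]{T}. So the bounds of \cite{T} give no reason to pay for the Chebyshev step.

A reason appeared later. Siegel and Xu \cite{SX} showed that in a Hilbert space the Chebyshev algorithm approximates $f\in A_1(\D)$ at the rate $m^{-1/2-\beta}$ whenever the entropy numbers of $A_1(\D)$ decay at that rate (see also \cite{LS}). This covers the dictionaries of shallow neural networks \cite{SX2}. For positive definite linear systems, conjugate gradients reproduce full orthogonalization with a few stored vectors, and one may hope for a similar device here. We therefore ask what rate is possible with $k$ stored vectors.

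We measure compactness by the Kolmogorov widths
$$
d_n(\D):=\inf_{\dim Y\le n}\ \sup_{g\in\D}\dist(g,Y),
$$
and consider dictionaries that satisfy, for some $\beta>0$,
\begin{equation}\label{width}
d_n(\D)\le(n+1)^{-\beta},\qquad n=0,1,\dots .
\end{equation}
The following algorithm lies between the two above. It has a threshold $h>0$.

{\bf Weak Greedy Algorithm with Limited Memory (WGALM(co)).} Put $G_0:=0$ and $R_0:=\{0\}$. For $m\ge1$ do the following.

(1) Obtain $\ff_m$ from the query $-E'(G_{m-1})$.

(2) If $\dist(\ff_m,R_{m-1})>h$, put $R_m:=\spn(R_{m-1},\ff_m)$. Otherwise put $R_m:=R_{m-1}$.

(3) Let $G_m$ minimize $E$ on $\spn(R_m,G_{m-1},\ff_m)$.

Between steps it keeps $G_m$ and a basis of $R_m$.

\begin{Theorem}\label{T1}
Let $X$ be a Hilbert space, and assume \eqref{smooth} and \eqref{width}. For each $k\ge1$ there is $h=h(k,\beta)$ such that the WGALM(co) keeps at most $k$ vectors and, for all $f\in A_1(\D)$ and $m\ge k$,
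$$
E(G_m)-E(f)\le C(\beta)\gamma t^{-q}k^{-\beta q}m^{1-q}.
$$
\end{Theorem}

Our main results are two lower bounds. They hold already for $E(x)=\|f-x\|^2$ in a Hilbert space, where $q=2$, $\gamma=1$ and $-E'(G)=2(f-G)$. The first concerns the following class of methods.

{\bf Recurrence algorithm with memory $k$.} Put $V_0:=\{0\}$. At step $m$ choose a query $F_m\in\spn(f,V_{m-1})$, receive an answer $\ff_m$, and keep a subspace
$$
V_m\subset\spn(f,V_{m-1},\ff_m),\qquad \dim V_m\le k.
$$
The choices are arbitrary. They may use the whole history and complete knowledge of $f$ and $\D$.

This class contains free and fixed relaxation, momentum and conjugate direction methods, and all rules for dropping or merging selected elements. It also contains the WGALM(co).

\begin{Theorem}\label{T2}
Let $0<t<1$ and $\beta>0$. There is a dictionary in a separable Hilbert space that satisfies \eqref{width} and has the following property. For all $k,m\ge1$ there is $f\in A_1(\D)$ such that every recurrence algorithm with memory $k$ has a realization with
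$$
\dist\bigl(f,\spn(\ff_1,\dots,\ff_m)\bigr)^2\ge k^{-2\beta}m^{-1}\exp\bigl(-C(t,\beta)\sqrt{\ln(2m)}\bigr).
$$
\end{Theorem}

Theorems \ref{T1} and \ref{T2} show that for $q=2$ the optimal error is
$$
k^{-2\beta}m^{-1+o(1)},\qquad 1\le k\le m .
$$
With $k=m^{o(1)}$ nothing improves the exponent of free relaxation, however large $\beta$ is. The Chebyshev rate $m^{-1-2\beta}$ requires $k\ge m^{1-o(1)}$. The lower bound even allows a free Chebyshev step over all the answers at the end.

An algorithm could also use coordinates, random directions or nonlinear encodings of its vectors. Our second lower bound allows all of these.

{\bf Algorithm with $M$ bits of memory.} The algorithm works in Euclidean space $\R^N$. It has states $s_m\in\{0,1\}^M$, and
$$
F_m=\Phi_m(s_{m-1}),\qquad s_m=\Psi_m(s_{m-1},\ff_m).
$$
The state $s_0$ and the Borel maps $\Phi_m,\Psi_m$ are arbitrary. They may depend on $f$ and on a random seed of unlimited length. The dictionary is accessible only through the answers.

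\begin{Theorem}\label{T3}
For all $0<t<1$ and $a>0$ there are $c>0$ and $\alpha<\infty$ with the following property. Let $N$ be a power of two, $m\ge1$, and
\begin{equation}\label{mem}
1\le M\le cN^2m^{-a}.
\end{equation}
There are $f\in\R^N$, a random dictionary containing $f$, and a rule for choosing admissible answers such that every algorithm with $M$ bits satisfies
$$
\dist\bigl(f,\spn(\ff_1,\dots,\ff_m)\bigr)^2\ge cm^{-\alpha}
$$
with probability at least $3/4$. Moreover, there is $t(a)>0$ such that one can take $\alpha=1+a$ for all $t\le t(a)$.
\end{Theorem}

For comparison, the Chebyshev algorithm stores $N$ vectors and finds $f$ in at most $N$ steps. To compare with Theorem \ref{T2}, allow $k$ bits per coordinate, so that $M=kN$, and take $N$ of order $km^a$. After multiplication by $N^{-\beta}$ the dictionary satisfies \eqref{width}, and for $t\le t(a)$ the error is at least $c'k^{-2\beta}m^{-1-a(1+2\beta)}$.

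Theorem \ref{T3} belongs to the study of memory in convex optimization proposed by Woodworth and Srebro \cite{WS}. Superlinear lower bounds in the dimension were proved in \cite{MSSV}, \cite{BZJ} and \cite{CP}. The closest earlier work known to us is that of Blanchard \cite{B} on the {\it feasibility problem}. There one must find a point of a convex subset of the unit ball that contains a ball of radius $\epsilon$. Each unsuccessful query is answered by a separating hyperplane. Gradient descent needs $O(\epsilon^{-2})$ queries. For deterministic algorithms with $N^{1+\delta}$ bits, the lower bound of \cite{B} has exponent $2(1-\delta)/(1+1.01\delta)$ in $1/\epsilon$, which tends to zero as the memory approaches $N^2$. Our construction shows that at polynomial accuracy the exponent remains $2$.

\begin{Corollary}\label{C1}
For each $a>0$ there is $c>0$ with the following property. Let $N$ be a power of two and assume \eqref{mem}. For every algorithm with $M$ bits there is a feasibility problem with $\epsilon=cm^{-(1+a)/2}$ in which, with probability at least $3/4$, the first $m$ queries are unsuccessful. The separating hyperplanes may depend on earlier queries.
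\end{Corollary}

Theorems \ref{T1}, \ref{T2} and \ref{T3} are proved in Sections 2, 3 and 4. We write $|\cdot|$ for the standard Euclidean norm and $P_W$ for the orthogonal projection onto $W$.

\section{Limited memory}

For a dictionary in a Banach space define
$$
h_l(\D):=\sup_{g_1,\dots,g_l\in\D}\ \min_{1\le i\le l}\dist\bigl(g_i,\spn(g_1,\dots,g_{i-1})\bigr).
$$
We first record a volume estimate of the kind used in \cite{DPW}, \cite{SX} and \cite{LS}.

\begin{Lemma}\label{L21}
In a Hilbert space, \eqref{width} implies $h_l(\D)\le(2e)^{\beta+1/2}l^{-\beta}$.
\end{Lemma}
\begin{proof}
Let $s_1\ge\dots\ge s_l$ be the singular values of the operator with columns $g_1,\dots,g_l$. Their product equals the product of the $l$ distances in the definition of $h_l$. Projecting the columns onto $n$-dimensional subspaces gives $\sum_{i>n}s_i^2\le l\,d_n(\D)^2$. With $n=\lfloor i/2\rfloor$ we get $s_i^2\le l(2/i)^{1+2\beta}$. Since $l!\ge(l/e)^l$, the geometric mean of the $s_i^2$ is at most $(2e)^{1+2\beta}l^{-2\beta}$.
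\end{proof}

\begin{Theorem}\label{T21}
Let $X$ be a Banach space, assume \eqref{smooth}, and let $h\ge h_l(\D)$. Then the WGALM(co) keeps at most $l$ vectors. For all $f\in A_1(\D)$ and $m\ge\max(1,2l-2)$,
$$
E(G_m)-E(f)\le\gamma(4h/t)^qm^{1-q}.
$$
\end{Theorem}
\begin{proof}
By the definition of $h_l$, the subspace $R_s$ grows at most $l-1$ times. This gives the bound on memory. It also shows that $R_s=R_{s-1}$ at no fewer than $m/2$ of the steps $s\le m$.

The numbers $a_s:=E(G_s)-E(f)$ do not increase, and we may assume $a_m>0$. By minimality, $E'(G_{s-1})$ vanishes on $R_{s-1}$ and on $G_{s-1}$. Convexity therefore gives
$$
\langle-E'(G_{s-1}),\ff_s\rangle\ge t\langle-E'(G_{s-1}),f-G_{s-1}\rangle\ge ta_{s-1}.
$$
Suppose $R_s=R_{s-1}$, and choose $r\in R_{s-1}$ with $\|\ff_s-r\|\le h$. By \cite[Lemma 1.1]{T}, we have $E(x+y)\le E(x)+\langle E'(x),y\rangle+2\gamma\|y\|^q$ for $x\in D$. Taking $x=G_{s-1}$ and $y=\lambda(\ff_s-r)$ with $\lambda>0$, we obtain
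$$
a_s\le a_{s-1}-\lambda ta_{s-1}+2\gamma(\lambda h)^q.
$$
Choose $\lambda$ with $\lambda ta_{s-1}=4\gamma(\lambda h)^q$, and put
$$
y_s:=a_s^{1/(q-1)},\qquad \omega:=\tfrac12\bigl(t^q/(4\gamma h^q)\bigr)^{1/(q-1)}.
$$
Then $a_s\le a_{s-1}(1-\omega y_{s-1})$. Since $1/(q-1)\ge1$, this implies $y_s\le y_{s-1}(1-\omega y_{s-1})$, and hence $1/y_s\ge1/y_{s-1}+\omega$. Thus $1/y_m\ge\omega m/2$, which is the required bound.
\end{proof}

Theorem \ref{T1} follows with $l=\lceil k/2\rceil$ and $h=(2e)^{\beta+1/2}l^{-\beta}$. The same proof applies to the WCGA(co), with $R_s$ used only in the analysis. For that algorithm it gives the bound of Theorem \ref{T1} with $k=m$.

\section{Short recurrences}

The standard example for the rate $1/m$ is an average of $2m$ orthonormal vectors (see, for instance, \cite{J}). We need an example of much smaller dimension. We arrange small copies of the standard example in a tree and force the algorithm to traverse the tree. All nodes of one level share the same coordinates. This is possible because the algorithm cannot remember the nodes it has left.

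Put $\delta:=(1-t)/7$. Let $\|\cdot\|_Q$ be the norm on $\R^d$ whose unit ball is the convex hull of the $\ell_1$ unit ball and the Euclidean ball of radius $\delta$. Its dual norm is
$$
\|y\|_*=\max(\|y\|_\infty,\delta|y|),
$$
and $|u|\le\|u\|_Q\le|u|/\delta$. Call $z$ {\it almost coordinate} if $|z|=1$ and $|z-e_p|\le\delta^2$ for some coordinate vector $e_p$. In this case $\|z\|_Q\le1+\delta$.

\begin{Lemma}\label{L31}
{\rm(a)} Every subspace $Y\subset\R^d$ with $\dim Y\le\delta^4d/2$ is orthogonal to an almost coordinate vector.

{\rm(b)} Let $z$ be almost coordinate, $\|y\|_*=1$ and $|y\cdot z|<1-\delta$. Then there is $u\perp z$ with $\|u\|_Q\le1+\delta$ and $u\cdot y\ge1-\delta$.
\end{Lemma}
\begin{proof}
(a) Since $\sum_p|P_Ye_p|^2=\dim Y$, there is $p$ with $\theta:=|P_Ye_p|^2\le\delta^4/2$. The normalization $z$ of $P_{Y^\perp}e_p$ satisfies $|z-e_p|^2=2-2\sqrt{1-\theta}\le2\theta$.

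(b) Let $|z-e_p|\le\delta^2$, and note that $|y|\le1/\delta$. The equality $|y_p|=1$ would give $|y\cdot z|\ge1-\delta$, so it is excluded. If $|y_i|=1$ for some $i\ne p$, take $u=\pm(e_i-z_iz)$ and use $|z_i|\le\delta^2$. In the remaining case $|y|=1/\delta$. Then $y':=y-(y\cdot z)z$ has length at least $1/\delta-1$, and we take $u=\delta y'/|y'|$.
\end{proof}

\begin{Proposition}\label{P31}
Let $n\ge2$ be even, $L,k\ge1$, and $d:=\lceil2\delta^{-4}n(k+1)\rceil$. In a Hilbert space of dimension $Lnd$ there are a dictionary $\D$ and $f\in\D$ with the following property. For $m<(n/2)^L$, every recurrence algorithm with memory $k$ has a realization with
$$
\dist\bigl(f,\spn(\ff_1,\dots,\ff_m)\bigr)^2\ge\tfrac12\delta^{2(L-1)}n^{-L}.
$$
\end{Proposition}
\begin{proof}
The space consists of arrays $x=(x_{ji})$ with $x_{ji}\in\R^d$, $1\le j\le L$, $1\le i\le n$. Its inner product is
$$
\langle x,y\rangle:=\sum_{j,i}w_j\,x_{ji}\cdot y_{ji},\qquad w_j:=(\delta^2/n)^{L-j}.
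$$
We write $[u]_{ji}$ for the array with $u$ in position $(j,i)$ and zeros elsewhere. Put
$$
\D:=\Bigl\{x:\sum_{j,i}\|x_{ji}\|_Q\le1\Bigr\},\qquad f:=\frac1n\sum_{i=1}^n[e_1]_{1i}.
$$
Then $\D$ is a dictionary, $f\in\D$, and $\|F\|_\D=\max_{j,i}w_j\|F_{ji}\|_*$.

{\bf The invariant.} We maintain a depth $J\le L$, almost coordinate vectors $z_1,\dots,z_J$, and counters $i_1,\dots,i_J\in\{1,\dots,n/2\}$. Initially $J=1$, $z_1=e_1$ and $i_1=1$. For $j\le J$ put
$$
\xi_{ji}(x):=x_{ji}\cdot z_j,\qquad c_j(x):=\xi_{jn}(x),
$$
and let $c_{J+1}:=0$. Define a subspace $S$ by the equations
\begin{equation}\label{S}
\xi_{ji}=c_j\quad(i>i_j),\qquad \xi_{j,i_j}=c_j+\frac n\delta\,c_{j+1},\qquad j=1,\dots,J.
\end{equation}
We ensure that $\spn(f,V_{s-1})\subset S$ before each step $s$. This is true for $s=1$. For $j<J$ the vector
$$
\psi_j:=[z_j]_{j,i_j}+\frac\delta n\sum_{i=1}^n[z_{j+1}]_{j+1,i}
$$
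belongs to $S$, and $(1+\delta)^{-2}\psi_j\in\D$.

{\bf The answers.} Let $F\in S$ be the query at step $s$. If $F=0$, we answer $0$. Otherwise we normalize $\|F\|_\D=1$ and choose $(j,i)$ with $w_j\|F_{ji}\|_*=1$. Note that
\begin{equation}\label{xi}
w_{j'}|\xi_{j'i'}(F)|\le1+\delta\qquad\text{for all }j'\le J\text{ and all }i'.
\end{equation}
If $j>J$, we answer with an exact maximizer supported at $(j,i)$. If $j\le J$ and $w_j|\xi_{ji}(F)|<1-\delta$, we answer with $(1+\delta)^{-1}[u]_{ji}$, where $u\perp z_j$ is given by Lemma \ref{L31}(b). Both answers lie in $S$. It remains to treat
$$
j\le J,\qquad w_j|\xi_{ji}(F)|\ge1-\delta .
$$
There are four cases. In each we choose the sign so that $F$ is positive on the answer.

(i) $i<i_j$. We answer with $\pm(1+\delta)^{-1}[z_j]_{ji}\in S$.

(ii) $i\ge i_j$ and $j<J$. By \eqref{S} and \eqref{xi},
$$
w_j|\xi_{ji}(F)-\xi_{j,i_j}(F)|\le w_j\frac n\delta|c_{j+1}(F)|=\delta w_{j+1}|c_{j+1}(F)|\le2\delta .
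$$
By \eqref{xi} again, the second term of $\psi_j$ contributes at most $2\delta$ in absolute value to $\langle F,\psi_j\rangle$. Hence $|\langle F,\psi_j\rangle|\ge1-5\delta$. We answer with $\pm(1+\delta)^{-2}\psi_j$.

(iii) $i\ge i_j$ and $j=J<L$. The entries $x_{J+1,i'}$ of the arrays $x\in\spn(f,V_{s-1})$ span a subspace of $\R^d$ of dimension at most $n(k+1)$. By Lemma \ref{L31}(a) we can choose an almost coordinate $z_{J+1}$ orthogonal to it. We put $i_{J+1}=1$ and increase $J$ by one. The new functionals $\xi$ vanish on $\spn(f,V_{s-1})$, so this space lies in the new $S$. We now answer as in (ii).

(iv) $i\ge i_j$ and $j=J=L$. Here $\xi_{L,i_L}(F)=\xi_{Li}(F)$, and we answer with $\pm(1+\delta)^{-1}[z_L]_{L,i_L}$. Then we find the largest $j'$ with $i_{j'}<n/2$, increase $i_{j'}$ by one, and put $J=j'$. The new equations \eqref{S} follow from the old ones, and the answer satisfies them.

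In all cases the invariant is preserved. The answers are admissible because $(1-5\delta)(1+\delta)^{-2}\ge1-7\delta=t$.

{\bf The error.} Complete $(i_1,\dots,i_J)$ by ones to a sequence of length $L$. It changes only in case (iv), where it moves to its lexicographic successor in $\{1,\dots,n/2\}^L$. So the rule is defined for $m<(n/2)^L$ steps. The vector $z_1$ never changes, and every answer has $\xi_{1i}=0$ for $i>n/2$. Since $\xi_{1i}(f)=1/n$, the squared distance from $f$ to the span of the answers is at least $w_1/(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For integers $p\ge0$ and $L\ge1$, let $H_{p,L}$, $\D_{p,L}$ and $f_{p,L}$ be given by Proposition \ref{P31} with memory $2^p$ and $n=2^{L+1}$. There is an integer $C_1=C_1(t)$ with $\dim H_{p,L}\le C_12^p8^L$. Put $N_{p,L}:=2C_12^p16^L$. In the orthogonal sum of all the $H_{p,L}$ let
$$
\D:=\bigcup_{p,L}N_{p,L}^{-\beta}\D_{p,L}.
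$$
For an integer $r\ge0$, the summands with $N_{p,L}\le r$ have total dimension at most $\sum_L2r\cdot2^{-L-1}=r$. The elements of $\D$ in the other summands have norm at most $(r+1)^{-\beta}$. This proves \eqref{width}.

Given $k$ and $m$, choose $p$ and $L$ with $k\le2^p<2k$ and $2^{(L-1)^2}\le m<2^{L^2}$. Take $f=N_{p,L}^{-\beta}f_{p,L}$ and answer as in Proposition \ref{P31}. All queries stay in $H_{p,L}$, so these answers are admissible for $\D$. Since $n^{-L}\ge2m^{-1}8^{-L}$, the squared error is at least
$$
N_{p,L}^{-2\beta}\,m^{-1}(\delta^2/8)^L.
$$
It remains to use $L\le1+\sqrt{\log_2m}$.
\end{proof}

\section{Arbitrary algorithms}

We again use levels of increasing scale, but now they are hidden by random matrices. To learn something new at one level, the algorithm must find a new vector near the kernel of the next matrix. We show that each such vector costs many discoveries at the next level.

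Let $0<t<t'\le1$. Call a matrix $Y$ with unit columns $y^1,\dots,y^r$ {\it progressive} if there are subspaces $W^0\subset W^1\subset\dots\subset W^r$ with
$$
|P_{W^{s-1}}y^s|\le t,\qquad |P_{W^s}y^s|\ge t',\qquad s=1,\dots,r.
$$

\begin{Lemma}\label{L41}
A progressive matrix satisfies $\det(I+t^{-2}Y^TY)\ge\theta^r$, where $\theta:=(t^2+t'^2)/(2t^2)>1$.
\end{Lemma}
\begin{proof}
The positive definite matrices $T_s:=t^2I+Y^TP_{W^s}Y$ increase with $s$. Hence all eigenvalues of $T_{s-1}^{-1}T_s$ are at least one. The largest is at least the ratio of the $(s,s)$ entries of $T_s$ and $T_{s-1}$, and this ratio is at least $\theta$. Thus $\det T_r\ge\theta^r\det T_0$. Finally, $T_0\ge t^2I$ and $T_r\le t^2I+Y^TY$.
\end{proof}

\begin{Lemma}\label{L42}
Let $K\ge8$ and $0<t<1$. There are $t'\in(t,1]$, $\eta\in(0,1)$ and $\kappa>0$ such that the following hold for every sufficiently large power of two $d$.

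{\rm(a)} There is a set $\U$ of at most $2^{\kappa d/2}$ unit vectors such that for each $x\in\R^d$ some $u\in\U$ satisfies $u\cdot x\ge t'|x|$.

{\rm(b)} Let $Y$ be a progressive $d\times r$ matrix. Let $\Gamma$ have $d$ columns, at least $d/8$ rows, and independent standard normal entries. Then, with $\|\cdot\|_F$ the Frobenius norm,
$$
\mathbb P\bigl(\|\Gamma Y\|_F^2\le\eta^2rd/2\bigr)\le2^{-2(K+5)\kappa rd}.
$$
For each $K$ there is a value of $t$ for which we can also ensure $16/\eta^2\le2^{22}K$.
\end{Lemma}
\begin{proof}
For one row $g$ of $\Gamma$ and $\tau>0$ we have
$$
\mathbb E\exp\bigl(-|gY|^2/(2\tau^2)\bigr)=\det(I+\tau^{-2}Y^TY)^{-1/2}.
$$
By Markov's inequality, the probability in (b) is at most
\begin{equation}\label{ball}
\exp\bigl(\eta^2rd/(4\tau^2)\bigr)\det(I+\tau^{-2}Y^TY)^{-d/16}.
\end{equation}

We first treat the special value of $t$. Choose a power of two $n$ with $160(K+5)\le n<320(K+5)$, and put
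$$
t=\frac1{4\sqrt n},\qquad t'=2t,\qquad\eta=\frac t4,\qquad\kappa=\frac4n.
$$
Split the coordinates into $n$ equal blocks, and let $\U$ be the union of $1$-nets of their unit spheres. We can arrange $|\U|\le n3^{d/n}\le2^{2d/n}$ for large $d$. Some block of $x$ has length at least $|x|/\sqrt n$, which gives (a). Here $\theta=5/2$, so for $\tau=t$ Lemma \ref{L41} bounds \eqref{ball} by
$$
e^{rd/64}(5/2)^{-rd/16}\le2^{-rd/20}\le2^{-2(K+5)\kappa rd}.
$$
Also $16/\eta^2=2^{12}n\le2^{22}K$.

For general $t$ put $t'=(1+t)/2$. A $\sqrt{1-t}$-net of the sphere gives (a) with $\kappa=\kappa(t)$. For any $R>0$, every sufficiently small $\tau$ satisfies
$$
\ln(1+\lambda/\tau^2)\ge R\ln(1+\lambda/t^2)-\lambda,\qquad\lambda\ge0.
$$
Indeed, the right side is at most $R\lambda/t^2$ and is negative beyond some $\lambda_0$. On $[0,\lambda_0]$ the left side is at least $\lambda\lambda_0^{-1}\ln(1+\lambda_0/\tau^2)$, by concavity. Summing over the eigenvalues of $Y^TY$, whose trace is $r$, gives
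$$
\ln\det(I+\tau^{-2}Y^TY)\ge(R\ln\theta-1)r.
$$
Now (b) follows from \eqref{ball} with $\eta=\tau$ and $R$ large.
\end{proof}

We turn to the construction for Theorem \ref{T3}. Put $K:=\max(8,2^{22/a})$ and take the parameters of Lemma \ref{L42}. Choose $L$ with $K^{L-1}\le m<K^L$. For $0\le j\le L$ put
$$
N_j:=2^{-j}N,\qquad\ell_j:=\kappa N_j,\qquad w_j:=\frac{4^jN}{4\cdot8^L},\qquad b_j:=w_j\ell_j=2^jb_0.
$$
Then $w_j\le N_j/4$. Condition \eqref{mem} gives $N^2\ge64^{L-1}M/c$, and so $N_L\ge4^L/(8\sqrt c)$. If $c=c(t,a)$ is small, then $N_L$ exceeds any prescribed constant, the $N_j$ and $w_j$ are positive integers, and
\begin{equation}\label{sizes}
b_0\ge M,\qquad\ell_L\ge2\lceil\log_2(m+1)\rceil+4.
\end{equation}
Fix ordered sets $\U_j\subset\R^{N_j}$ as in Lemma \ref{L42}(a).

{\bf The dictionary.} Let $A_1,\dots,A_L$ be independent matrices, where $A_j$ has size $N_j\times N_{j-1}$ and independent centered normal entries of variance $1/N_j$. Put
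$$
B_0:=I,\qquad B_j:=A_j\cdots A_1,\qquad\sigma_j:=(\eta/4)^L\eta^{-j},
$$
$$
\D:=\bigcup_{j=0}^L\{\sigma_jB_j^Tu:\ |u|\le1\},\qquad f:=\sigma_0e_1.
$$
Then $f\in\D$ and $\|F\|_\D=\max_j\sigma_j|B_jF|$.

{\bf The answers.} At each level $j$ we keep a list of elements of $\U_j$, initially empty. Let $W_j$ be its span. For a query $F$ put $x_j:=B_jF$, and let
$$
v:=\max_j\sigma_j|P_{W_j}x_j|,
$$
always computed with the current lists. We do the following.

(1) For $j=L,L-1,\dots,0$ in turn, test whether $v<t\sigma_j|x_j|$. If so, append to list $j$ the first $u\in\U_j$ with $u\cdot x_j\ge t'|x_j|$. We call this an {\it insertion} at level $j$.

(2) Take the least $j$ that attains the maximum defining $v$, and answer with $\sigma_jB_j^TP_{W_j}x_j/|P_{W_j}x_j|$. If $F=0$, answer $0$.

(3) If some list $j$ has $w_j$ entries, take the least such $j$ and {\it reset} the levels $j,\dots,L$ by emptying their lists.

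During (1) the value $v$ does not decrease, and $v\ge t\sigma_j|x_j|$ once level $j$ has been treated. So the answer is admissible. For the same reason, an insertion at a level $j<L$ implies $\sigma_{j+1}|x_{j+1}|<\sigma_j|x_j|$, that is,
\begin{equation}\label{kernel}
|A_{j+1}x_j|<\eta|x_j|.
\end{equation}

The resets of a level divide the steps $1,\dots,m$ into {\it periods} of that level. A reset of level $j$ ends the current period of level $j+1$. Consider the insertions at level $j$ during one period of level $j+1$. Just before each of them $|P_{W_j}x_j|<t|x_j|$, and just after it $|P_{W_j}x_j|\ge t'|x_j|$. Hence the corresponding vectors $x_j/|x_j|$ form a progressive matrix.

The next lemma is the main step of the proof.

\begin{Lemma}\label{L43}
Fix an algorithm with $M$ bits. With probability at least $7/8$ the following holds for every $j<L$ and every period of level $j+1$. If the period contains $r$ insertions at level $j$ and $r'$ insertions at level $j+1$, then
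\begin{equation}\label{period}
(K+4)r\ell_j\le r'\ell_{j+1}+\chi b_{j+1},
\end{equation}
where $\chi=0$ for the first period and $\chi=1$ for the others.
\end{Lemma}
\begin{proof}
We condition on the random seed of the algorithm and fix $j$.

{\bf Describing a period.} We record in a binary string:
\begin{itemize}
\item the numbers of the first and last steps of the period;
\item unless it is the first period, the state of the algorithm and the lists $0,\dots,j$ at its beginning;
\item the step number and the inserted vector for each insertion at level $j+1$.
\end{itemize}
Each entry of a list is preceded by one continuation bit, and each list ends with one stop bit. By \eqref{sizes}, a continuation bit, a step number and an element of $\U_i$ together take at most $\ell_i$ bits. List $i$ begins with fewer than $w_i$ entries, so it takes at most $b_i$ bits. Since $M+b_0+\dots+b_j\le b_{j+1}$, the string has length at most
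\begin{equation}\label{length}
\ell_j+\chi b_{j+1}+r'\ell_{j+1}.
\end{equation}

{\bf Replaying a period.} Fix any string $\pi$ of this format with at most $w_{j+1}$ recorded insertions. Let $Z\subset\R^{N_{j+1}}$ be spanned by the vectors of these insertions and, if $j+2\le L$, by the range of $A_{j+2}^T$. Then $Z$ does not depend on $A_{j+1}$, and
$$
\dim Z^\perp\ge N_{j+1}/4=N_j/8.
$$
Start from the state and the lists given by $\pi$, with the lists above level $j$ empty. Run the algorithm and the rule (1)--(3) over the indicated steps, with one change: at level $j+1$ omit the test and make the insertions recorded in $\pi$. If $\pi$ describes an actual period, this reproduces that period.

The replay uses only $P_ZA_{j+1}$ and the matrices $A_i$ with $i\ne j+1$. Indeed, the levels up to $j$ do not involve $A_{j+1}$. The levels above $j+1$ involve it only through $A_{j+2}A_{j+1}=A_{j+2}P_ZA_{j+1}$. At level $j+1$ only $P_{W_{j+1}}A_{j+1}$ is needed, and $W_{j+1}\subset Z$.

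Let $Y_\pi$ be the matrix of the vectors $x_j/|x_j|$ at the insertions at level $j$ in the replay. Call $\pi$ {\it $r$-successful} if $Y_\pi$ is progressive, has $r$ columns, and every column $y$ satisfies $|A_{j+1}y|\le\eta$. Condition on the data used in the replay. Then $Y_\pi$ is fixed, while $\sqrt{N_{j+1}}\,P_{Z^\perp}A_{j+1}$ is a standard normal matrix in an orthonormal basis of $Z^\perp$. Lemma \ref{L42}(b) with $d=N_j$ gives
$$
\mathbb P(\pi\text{ is $r$-successful})\le2^{-2(K+5)r\ell_j}.
$$

{\bf Counting strings.} There are fewer than $2^{x+1}$ strings of length at most $x$. So the probability that, for some $j$ and some $r\ge1$, there is an $r$-successful string of length at most $(K+5)r\ell_j$ does not exceed
$$
\sum_{j<L}\sum_{r\ge1}2^{1-(K+5)r\ell_j}.
$$
This is at most $1/8$ when $N_L$ is large. By \eqref{kernel}, the description of an actual period with $r\ge1$ is $r$-successful. Outside the exceptional event, the bound \eqref{length} therefore exceeds $(K+5)r\ell_j$. This gives \eqref{period}. For $r=0$ there is nothing to prove.
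\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Assume the conclusion of Lemma \ref{L43}. Let $\nu_j$ be the total number of insertions at level $j$, and put $I_j:=\nu_j\ell_j$. Level $j+1$ is reset at most $\sum_{i\le j+1}\nu_i/w_i=\sum_{i\le j+1}I_i/b_i$ times. Summing \eqref{period} over its periods gives
\begin{equation}\label{rec}
(K+4)I_j\le2I_{j+1}+\sum_{i\le j}2^{j+1-i}I_i.
\end{equation}
We claim that $I_{j+1}\ge(K/2)I_j$ for all $j<L$. If this holds for all smaller indices, then $I_i\le4^{i-j}I_j$ for $i\le j$. So the last sum in \eqref{rec} is at most $4I_j$, and the claim follows for $j$. In terms of insertions it reads $\nu_{j+1}\ge K\nu_j$. Since $\nu_L\le m<K^L$, we conclude that $\nu_0=0$.

Thus all answers come from the levels $j\ge1$, and they lie in the range of $A_1^T$. Let $\Omega$ be the event that
$$
\|A_j\|\le4\quad(1\le j\le L),\qquad |P_{\ker A_1}e_1|\ge\tfrac12 .
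$$
The standard norm estimate for Gaussian matrices \cite{DS} gives $\mathbb P(\|A_j\|>4)\le e^{-N_j/2}$. The variable $|P_{\ker A_1}e_1|^2$ has a beta distribution with mean $1/2$ and variance at most $1/(2N)$. Hence $\mathbb P(\Omega)\ge7/8$ when $N_L$ is large.

We draw the matrices conditionally on $\Omega$. Then $\sigma_j\|B_j\|\le1$, so $\D$ is a dictionary. With probability at least $3/4$ we have $\nu_0=0$, and the squared error is at least
$$
\sigma_0^2/4=K^{-\alpha L}/4\ge(Km)^{-\alpha}/4,\qquad\alpha:=\log_K(16/\eta^2).
$$
Let $t(a)$ be the special value in Lemma \ref{L42}. For it, $\alpha\le1+22/\log_2K\le1+a$. Answers admissible for $t(a)$ are admissible for every smaller $t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Use the same construction with $t=t(a)$, conditioned on $\Omega$. Put $\epsilon:=t\sigma_0/16$, so that $\epsilon\ge cm^{-(1+a)/2}$ for small $c$. The set
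$$
\mathcal C:=\{F:\ |F|\le1,\ F\cdot e_1\ge1/8,\ \sigma_j|B_jF|\le\epsilon\ \ (1\le j\le L)\}
$$
is convex. It contains the ball of radius $\epsilon$ about $y/2$, where $y$ is the normalization of $P_{\ker A_1}e_1$.

If a query violates one of the first two constraints, we return that constraint. The algorithm could compute this reply itself, so we treat the step as a greedy query $0$. For any other query $F$ we apply (1)--(3). If $\nu_0=0$, the answer $\ff$ comes from a level $j\ge1$, and
$$
\langle F,\ff\rangle\ge t\sigma_0|F|\ge2\epsilon>\sup_{F'\in\mathcal C}\langle F',\ff\rangle .
$$
So $\ff$ separates $F$ from $\mathcal C$. If an insertion at level $0$ ever occurs, we switch to any correct oracle. Averaging over the matrices gives one problem on which the algorithm fails with probability at least $3/4$.
\end{proof}

\section{Comments}

We first indicate the sources of the technique. The recursion in Theorem \ref{T21} is that of \cite{T}. The role of the identity $\langle E'(G_m),G_m\rangle=0$ was isolated by Dereventsov and Temlyakov \cite{DT}. Keeping only the elements that are far from the span of those already kept is familiar from kernel methods \cite{EMM}. The determinant in Lemma \ref{L41} is a version of the potential used for the second-order perceptron \cite{CCG}.

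The idea that vectors near the kernel of a hidden random matrix are expensive for an algorithm with little memory is due to Marsden, Sharan, Sidford and Valiant \cite{MSSV}. A hierarchy of hidden subspaces with nested periods was introduced by Blanchard \cite{B}. Section 4 adds two ingredients. For small $t$, each insertion is described by $O(t^2N_j)$ bits, and all other answers at that level reveal no further rows of the matrix. Also, Lemma \ref{L41} shows that the inserting queries are independent at scale $t$, with no loss in the dimension. As a result each level multiplies the number of steps by about $t^{-2}$ and the accuracy by about $t$, whatever the memory within \eqref{mem}.

Both lower bounds use the freedom in \eqref{weak}, and they say nothing about the exact greedy step $t=1$. In particular, they do not settle the question of \cite{WS} for exact subgradients. They also do not cover the greedy step of the WRGA(co) in \cite[Section 3]{T}, where weakness is measured relative to $G_{m-1}$. For $t$ close to $1$ we obtain the sharp exponent for recurrence algorithms, but only a polynomial lower bound for arbitrary algorithms. We have not proved that Theorem \ref{T1} is sharp for $q<2$.

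Finally, the results concern the worst dictionary with given widths, and our dictionaries contain elements of different lengths, as the definition permits. An algorithm that knows a particular dictionary and may also form queries outside $\spn(f,V_{m-1})$, for example with a preconditioner, belongs to neither model. Within the two models, an improvement on the exponent of free relaxation has to be paid for with memory.

\end{document}
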